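\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\hi}{\overline{\ell}}
\newcommand{\av}[3]{\langle #1,#2\rangle_{#3}}
\newcommand{\ks}{k_{\mathrm{s}}}
\newcommand{\kp}{k_{\mathrm{p}}}
\newcommand{\Ks}{K_{\mathrm{s}}}
\newcommand{\Kp}{K_{\mathrm{p}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\begin{document}

\title{A Converse Theorem for Guaranteeing Control Requirements via Shaped Bellman Equations}
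\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value-based reinforcement learning computes a time-invariant feedback law from a scalar value function, whereas control requirements such as a settling time concern the whole trajectory. We determine which guarantees can be obtained in this way without a model. The guarantees have the following form: if some controller with arbitrary memory can satisfy a nominal requirement of horizon $H$ with probability $p$, then the feedback law satisfies a possibly weaker requirement with probability at least $\Gamma(p)$. We prove that if every finite stochastic system admits such a law, however it is obtained, then a single scalar Bellman equation, independent of the system, produces and certifies one on every system, including those with continuous states and adversarial disturbances. Up to an accuracy $\alpha$, the equation is a table of polynomial size that can be verified in polynomial time, and the law can be learned from $\widetilde O(H^2/\alpha^2)$ transitions per state-input pair. Deciding, up to the same accuracy, whether a guarantee is attainable is NP-complete. The nonlinear form of the equation is needed: additive rewards, and more generally recursive expected utilities, can fail with probability close to one where it succeeds with probability close to one.
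\end{abstract}

\begin{IEEEkeywords}
Learning-Based Control, Reward Shaping, Converse Theorems, Policy Validation, Stochastic Systems
\end{IEEEkeywords}

%--------------------------------
\section{Introduction}

Reinforcement learning (RL) lets a designer obtain a feedback law without modeling the system. The designer chooses a Bellman equation, usually through a reward and a discount factor, and data are used to solve it. The requirements of a control problem, however, are statements about trajectories. It is therefore important to know when an equation chosen in advance can guarantee them, and whether anything is lost in comparison with designing the feedback law from an exact model.

Reward shaping was first studied as a way to speed up learning while preserving optimal policies \cite{ng}. De Lellis \emph{et al.} \cite{source} used it to enforce a settling time and a permanence time in a goal region. They asked for a reward such that (i) the return reveals that the requirements are met and (ii) maximizing the return meets them whenever this is possible. For deterministic systems they gave sufficient conditions for (i), obtained (ii) provided that a policy with high enough return exists, and left the stochastic case open.

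Markov rewards are known to have limited expressive power \cite{abel,alur}, and the preferences they represent exactly have been characterized by axioms \cite{bowling}. The usual remedy is to append an automaton or a clock to the state \cite{icarte,lu}. The resulting controller is dynamic, and its memory must be started at the right moment. Nonlinear Bellman equations have also been proposed \cite{kreps,hasselt}, and value functions have been used as supermartingale certificates \cite{abate}. These works do not show that their equations reach everything that static feedback can achieve.

The closest results come from games on graphs. The objectives that admit optimal memoryless strategies have been characterized in several settings \cite{gz,cfh,co}, including stochastic ones \cite{bouyer}, with transfers from one-player to two-player games. Ohlmann \cite{ohlmann} showed that in deterministic games with a neutral letter such strategies can always be derived from an ordered structure that does not depend on the game. Kozachinskiy \cite{koz} showed that continuous payoffs with optimal memoryless policies in all Markov decision processes are discounted sums with letter-dependent discounts. All these results concern \emph{exact} optimality. Under noise, even a single deadline does not admit exactly optimal memoryless policies, because the best input depends on the time left. The guarantees of interest in control relax the requirement or its probability, and we know of no converse theorem for them.

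For an arbitrary pair of finite-horizon requirements and an arbitrary relaxation of the probability, our contributions are the following.
\begin{enumerate}
\item We introduce shaped Bellman equations, with model-free inequalities under which their greedy policies meet the guarantee and their values certify it.
\item We prove the converse (Theorem \ref{thm:main}): if every finite system has some feedback law meeting the guarantee, then the inequalities are feasible. The guarantee then extends, with no loss, to general state spaces and adversarial disturbances.
\item We show that, up to any accuracy, every attainable guarantee has a short certificate and can be learned efficiently, and that deciding attainability is NP-complete.
\item We show that additive rewards are not complete in this sense, and we find which relaxations of the requirements in \cite{source} can be guaranteed.
\end{enumerate}

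Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the main results, Section \ref{sec:cases} applies them to specific requirements, and Section \ref{sec:conclusions} discusses their limits.

%--------------------------------
\section{Problem statement}
\label{sec:problem}

\subsection{Problem set-up}

Fix a finite set $\C Y$ of \emph{outputs}. A \emph{system} has the form
\begin{equation}
x_{k+1}\sim P(\cdot\mid x_k,u_k,w_k),\qquad y_k=h(x_k),
\end{equation}
where the state $x_k$ lies in a measurable space $\C X$, the input $u_k$ and the disturbance $w_k$ lie in finite sets $\C U$ and $\C W$, $P$ is a stochastic kernel, and $h:\C X\to\C Y$ is measurable. The output records what the requirements depend on, for instance whether $x_k$ is in a goal region. The disturbance is chosen by an adversary who knows the past and $u_k$.

A system is \emph{finite} if $\C X$ is finite and there is no adversary ($|\C W|=1$). A finite system is \emph{binary} if each $P(\cdot\mid x,u)$ has rational weights and at most two atoms, and \emph{deterministic} if it has one atom. In finite systems we may let the input set depend on the state, since inputs can be repeated.

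A \emph{controller} is any measurable, possibly randomized, rule that selects $u_k$ from the history. A \emph{policy} is a measurable map $\pi:\C X\to\C U$, applied as $u_k=\pi(x_k)$.

\subsection{Requirements and attainable guarantees}

\begin{definition}[Monitors]
A \emph{monitor} consists of a finite set $S$, partitioned into sets $S_y$, $y\in\C Y$, initial states $s^y\in S_y$, transitions $(s,y)\mapsto s\cdot y\in S_y$, and a \emph{score} $\ell:S\to[0,1]$ with $\ell(s\cdot y)\le\ell(s)$. Its run on $y_0,y_1,\dots$ is
\[
s_0=s^{y_0},\qquad s_{k+1}=s_k\cdot y_{k+1}.
\]
Every state is assumed to occur in some run. The monitor has \emph{horizon} $H$ if $\ell(s_k)=\ell(s_H)$ for all $k\ge H$ in every run.
\end{definition}

Every function $\C Y^{H+1}\to[0,1]$ is the final score of some monitor. A pass-or-fail requirement has scores in $\{0,1\}$. For example, let $\C R(\ks,\kp)$ be the requirement of \cite{source}: the state is in a goal region $\C G$ at some time $k\le\ks$, and there is no $k\le\kp$ with $x_{k-1}\in\C G$ and $x_k\notin\C G$. It has a monitor with $H=\max\{\ks,\kp\}$ and $O(H)$ states.

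We fix two monitors of horizon $H\ge1$: a \emph{nominal} one $S$, and a \emph{delivered} one $T$, with parts $T_y$, initial states $t^y$ and run $(t_k)$. They may coincide. For $x_0=x$, define
\begin{align}
p^\star(x)&\coloneqq\sup_{\text{controller}}\ \inf_{\text{adversary}}\E[\ell(s_H)],\\
p^\pi(x)&\coloneqq\inf_{\text{adversary}}\E^\pi[\ell(t_H)].
\end{align}

\begin{definition}[Guarantees]
A \emph{guarantee} is a nondecreasing, left-continuous function $\Gamma:\mathbb R\to[0,1]$. A policy $\pi$ \emph{meets} $\Gamma$ if
\begin{equation}
p^\pi(x)\ge\Gamma(p^\star(x))\qquad\text{for all }x\in\C X.
\end{equation}
The guarantee is \emph{attainable} if every finite system has a policy that meets it.
\end{definition}

A basic example is $\Gamma_{\varepsilon,\delta}(p)\coloneqq(1-\delta)\mathbf 1[p>1-\varepsilon]$. It says that wherever the nominal requirement is feasible with risk below $\varepsilon$, the policy satisfies the delivered one with risk at most $\delta$. Additive and multiplicative approximations of $p^\star$ are also covered.

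For instance, let $\tau$ be the entrance time in $\C G$, and let the two requirements be $\tau\le\ks$ and $\tau\le\Ks$. For $\gamma\in(0,1)$, a policy maximizing $\E[\gamma^\tau]$ satisfies $\gamma^{\ks}p^\star\le\E^\pi[\gamma^\tau]\le p^\pi+\gamma^{\Ks+1}$. Hence $\Gamma(p)=\gamma^{\ks}p-\gamma^{\Ks+1}$, clipped to $[0,1]$, is attainable.

\subsection{Using reinforcement learning to meet a guarantee}

Attainability is necessary for any method that returns a policy. It looks far from sufficient, since it allows the policy to be found by exhaustive search, with an exact model, and for unrelated reasons in different systems. In RL, one local rule is fixed before the system is seen. This leads to the following general form of the problem in \cite{source}.

\begin{problem}\label{prob}
Given an attainable guarantee $\Gamma$, find a Bellman equation for a scalar function $V$ on $\C X$, independent of the system, such that
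\begin{enumerate}[(i)]
\item the value $V(x)$ certifies the performance of greedy policies from $x$;
\item every greedy policy meets $\Gamma$.
\end{enumerate}
\end{problem}

%--------------------------------
\section{Main results}
\label{sec:main}

Section \ref{sec:sufficient} introduces the equations and a sufficient condition for solving Problem \ref{prob}. Section \ref{sec:converse} proves that the condition can be satisfied for every attainable guarantee. Section \ref{sec:tables} makes the design finite, and Section \ref{sec:learning} treats learning from samples.

\subsection{Assessing policies through shaped values}
\label{sec:sufficient}

For $s\in S$, let $\lo(s)$ and $\hi(s)$ be the smallest and the largest final score over all continuations from $s$.

\begin{definition}[Shaping]
A \emph{shaping} is a family $\psi=(\psi_s)_{s\in S}$ of continuous nondecreasing functions on $[0,1]$ with $\psi_s(0)=\lo(s)$ and $\psi_s(1)=\hi(s)$.
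\end{definition}

For a probability measure $\nu$ on $\C Y\times[0,1]$, write
\[
\av{\nu}{\psi}{s}\coloneqq\int\psi_{s\cdot y'}(v')\,d\nu(y',v'),
\]
and use the same notation for families indexed by $T$. The \emph{backup} of $\nu$ at output $y$ is
\begin{equation}\label{eq:backup}
B_y(\nu)\coloneqq\min\{v:\psi_s(v)\ge\av{\nu}{\psi}{s}\ \ \forall s\in S_y\}.
\end{equation}
The set is closed, and it contains $v=1$ because $\hi(s\cdot y')\le\hi(s)$. By monotonicity,
\begin{equation}\label{eq:galois}
B_y(\nu)\le v\iff\av{\nu}{\psi}{s}\le\psi_s(v)\ \ \forall s\in S_y.
\end{equation}

For measurable $V:\C X\to[0,1]$, let $\nu^V_{x,u,w}$ be the law of $(h(x'),V(x'))$ when $x'\sim P(\cdot\mid x,u,w)$. The \emph{shaped Bellman equation} is $V=\Phi V$, where
\begin{equation}\label{eq:bellman}
\begin{aligned}
Q^V(x,u)&\coloneqq\min_{w\in\C W}B_{h(x)}(\nu^V_{x,u,w}),\\
(\Phi V)(x)&\coloneqq\max_{u\in\C U}Q^V(x,u).
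\end{aligned}
\end{equation}
A policy is \emph{greedy} if it attains this maximum at every state.

Geometrically, $(\psi_s)_{s\in S_y}$ is a monotone curve, and \eqref{eq:backup} rounds a vector of expectations up to the curve. Equivalently,
\[
B_y(\nu)=\max_{s\in S_y}\psi_s^{-1}\big(\av{\nu}{\psi}{s}\big),
\]
where $\psi_s^{-1}(p)\coloneqq\min\{v:\psi_s(v)\ge p\}$. Each term is a nonlinear counterpart of the usual target $\E[r+\gamma V(x')]$. (Envelopes of certainty equivalents also appear in static decision theory \cite{cautious}.) Neither $V$ nor the greedy policy depends on time or on the monitor state.

\begin{assumption}[Shaping inequalities]\label{ass}
There are nondecreasing functions $\chi_t:[0,1]\to[0,1]$, $t\in T$, such that, for all $y\in\C Y$, $t\in T_y$, $v\in[0,1]$ and $\nu$,
\begin{subequations}
\begin{align}
\chi_t(v)&\le\ell(t),\label{eq:V1}\\
\chi_{t^y}(v)&\ge\Gamma(\psi_{s^y}(v)),\label{eq:V2}\\
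\chi_t(B_y(\nu))&\le\av{\nu}{\chi}{t}.\label{eq:V3}
\end{align}
\end{subequations}
\end{assumption}

No system appears in Assumption \ref{ass}. In what follows, $s_0=s^{h(x)}$ and $t_0=t^{h(x)}$.

\begin{proposition}\label{pro:sufficient}
For every shaping and every system, $V=\Phi V$ has a measurable solution. Moreover, for measurable $V$:
\begin{enumerate}[(i)]
\item if $V\ge\Phi V$, then $p^\star(x)\le\psi_{s_0}(V(x))$ for all $x$;
\item if Assumption \ref{ass} holds and $V(x)\le Q^V(x,\pi(x))$ for all $x$, then $p^\pi(x)\ge\Gamma(\psi_{s_0}(V(x)))$ for all $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:galois}, $\Phi$ is monotone and preserves measurability. Suppose that $V_j\uparrow V$, fix $x,u,w$, and let $v$ be the limit of $B_{h(x)}(\nu^{V_j}_{x,u,w})$. For $s\in S_{h(x)}$, continuity of $\psi$ gives
\[
\psi_s(v)\ge\av{\nu^{V_j}_{x,u,w}}{\psi}{s}\to\av{\nu^{V}_{x,u,w}}{\psi}{s}.
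\]
Hence $v=B_{h(x)}(\nu^V_{x,u,w})$. As $\C U$ and $\C W$ are finite, $\Phi V_j\uparrow\Phi V$. The iterates of $\Phi$ from $V=0$ thus increase to a solution.

\paragraph*{Part (i)}
Let the adversary choose the first $w$ attaining the minimum in $Q^V(x_k,u_k)$. The corresponding backup is at most $V(x_k)$. By \eqref{eq:galois}, $\psi_{s_k}(V(x_k))$ is a supermartingale under every controller. At time $H$ it equals $\ell(s_H)$, since $\lo(s_H)=\hi(s_H)=\ell(s_H)$.

\paragraph*{Part (ii)}
For every $w$, we have $V(x)\le B_{h(x)}(\nu^V_{x,\pi(x),w})$. By \eqref{eq:V3} and monotonicity of $\chi$, the process $\chi_{t_k}(V(x_k))$ is a submartingale under $\pi$ and every adversary. Then \eqref{eq:V1} and \eqref{eq:V2} give
\[
\E^\pi[\ell(t_H)]\ge\chi_{t_0}(V(x))\ge\Gamma(\psi_{s_0}(V(x))).\qedhere
\]
\end{proof}

\begin{remark}[Threshold test]
For $\Gamma=\Gamma_{\varepsilon,\delta}$, the condition $\psi_{s^y}(v)>1-\varepsilon$ reads $v>\sigma_y$ for some threshold $\sigma_y$. For a solution $V$, the test $V(x)>\sigma_{h(x)}$ therefore certifies a risk of at most $\delta$, in analogy with the return threshold of \cite{source}. In addition, by part (i), the test is passed at every state with $p^\star(x)>1-\varepsilon$.
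\end{remark}

\subsection{Necessity of the assumption}
\label{sec:converse}

The next theorem is our main result. It solves Problem \ref{prob} with no loss in $\Gamma$.

\begin{theorem}\label{thm:main}
For any two monitors of horizon $H$ and any guarantee $\Gamma$, the following are equivalent.
\begin{enumerate}[(a)]
\item Every binary system has a policy that meets $\Gamma$.
\item Some shaping satisfies Assumption \ref{ass}.
\item There is a shaping such that, on every system, $V=\Phi V$ has a measurable solution, and every such solution $V$ and every greedy policy $\pi$ satisfy
\[
p^\pi(x)\ge\Gamma(\psi_{s_0}(V(x)))\ge\Gamma(p^\star(x))\quad\forall x\in\C X.
\]
\end{enumerate}
In particular, each of them is equivalent to attainability of $\Gamma$. The functions $\psi_s$ can be taken $|S|$-Lipschitz.
\end{theorem}

To prove the theorem, we offer one policy every finite set of lotteries and rank the lotteries by repeatedly removing the one it chooses. Extracting an order from choices among subsets is Ohlmann's idea \cite{ohlmann}. His construction lets an opponent insert these choices into a play at no cost. Here there is no opponent, and a random detour would change the probabilities. We use instead the upper envelopes of the nominal performance along the ranking. These form a monotone curve, which turns out to be the required shaping.

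\begin{proof}
Proposition \ref{pro:sufficient} gives (b)$\Rightarrow$(c). Also, (c) implies attainability, which implies (a). We prove (a)$\Rightarrow$(b).

\paragraph*{Step 1 (one policy for all choices)}
Let $\Omega_0\coloneqq\{\omega_y:y\in\C Y\}$, where $h(\omega_y)=y$ and, for each $y'$, some input leads surely from $\omega_y$ to $\omega_{y'}$. Given $\Omega_n$, let $\Lambda_n$ be the set of distributions on $\Omega_n$ with rational weights and at most two atoms. Obtain $\Omega_{n+1}$ by adding to $\Omega_n$ all pairs $(y,A)$, where $y\in\C Y$ and $A\subseteq\Lambda_n$ is finite and nonempty. The state $(y,A)$ has output $y$ and input set $A$, and input $\lambda\in A$ draws the next state from $\lambda$. Set $\Omega\coloneqq\bigcup_n\Omega_n$ and $\Lambda\coloneqq\bigcup_n\Lambda_n$.

Both sets are countable, and finitely many states are reachable from each state. Enumerate $\Omega$. The states reachable from the first $j$ states form a binary system, so they carry a policy $\pi_j$ meeting $\Gamma$. Each state has finitely many inputs, so a diagonal subsequence of $(\pi_j)$ is eventually constant at every state. Call its limit $\pi$. On the states reachable from any given $x$, $\pi$ agrees with some $\pi_j$. Thus $\pi$ meets $\Gamma$ on all of $\Omega$.

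Let $h(x)=y$. For $s\in S_y$, let $F_x(s)$ be the supremum, over controllers, of the expected final score when the system is at $x$ and the nominal monitor is at $s$. For $t\in T_y$, let $D_x(t)$ be the expected final score under $\pi$ when the system is at $x$ and the delivered monitor is at $t$. Then $\lo\le F_x\le\hi$ and $F_{\omega_y}=\hi$ on $S_y$, and
\begin{equation}\label{eq:FD}
D_x(t)\le\ell(t),\qquad D_x(t^y)\ge\Gamma(F_x(s^y)).
\end{equation}
For $\lambda\in\Lambda$, put $F_\lambda(s)\coloneqq\sum_{x'}\lambda(x')F_{x'}(s\cdot h(x'))$, and define $D_\lambda(t)$ likewise. Conditioning on the first step gives
\begin{equation}\label{eq:onestep}
F_{(y,A)}(s)=\max_{\lambda\in A}F_\lambda(s),\quad D_{(y,A)}(t)=D_{\pi(y,A)}(t).
\end{equation}

\paragraph*{Step 2 (construction of $\psi$)}
Fix $y$ and enumerate $\Lambda=\{\lambda_1,\lambda_2,\dots\}$. For $j\ge1$, define
\[
A_1\coloneqq\{\lambda_1,\dots,\lambda_j\},\qquad A_{i+1}\coloneqq A_i\setminus\{\pi(y,A_i)\},
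\]
and $z_i\coloneqq(y,A_i)$, for $i=1,\dots,j$. By \eqref{eq:onestep}, coordinatewise on $S_y$,
\[
\lo\le F_{z_j}\le\dots\le F_{z_1}\le\hi.
\]
Let $\psi^j$ be the polygonal curve through these points in this order, parametrized by $v\in[0,1]$ so that the sum of its coordinates is affine in $v$. (It is constant if $\lo=\hi$ on $S_y$.) Each coordinate is nondecreasing and $|S|$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a curve $(\psi_s)_{s\in S_y}$. Doing this for every $y$ defines an $|S|$-Lipschitz shaping $\psi$.

\paragraph*{Step 3 (construction of $\chi$)}
For $\eta>0$, let $\Omega(y,v,\eta)$ be the set of $x\in\Omega$ with $h(x)=y$ and $F_x(s)\ge\psi_s(v)-\eta$ for all $s\in S_y$. It contains $\omega_y$. For $t\in T_y$, define
\begin{equation}\label{eq:chi}
\chi_t(v)\coloneqq\sup_{\eta>0}\ \inf_{x\in\Omega(y,v,\eta)}D_x(t).
\end{equation}
This function is nondecreasing. It is also left-continuous, because $\Omega(y,v',\eta/2)\subseteq\Omega(y,v,\eta)$ for all $v'<v$ close enough to $v$. Inequalities \eqref{eq:V1} and \eqref{eq:V2} follow from \eqref{eq:FD} and the left-continuity of $\Gamma$.

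\paragraph*{Step 4 (one nominal coordinate bounds all delivered ones)}
Let $\lambda\in\Lambda$, and suppose that either $v=0$ or $F_\lambda(s)>\psi_s(v)$ for some $s\in S_y$. We claim that
\begin{equation}\label{eq:key}
D_\lambda(t)\ge\chi_t(v)\qquad\text{for all }t\in T_y.
\end{equation}
By \eqref{eq:onestep} and \eqref{eq:chi}, it suffices to find, for each $\eta>0$, a state $(y,A)\in\Omega(y,v,\eta)$ at which $\pi$ chooses $\lambda$. If $v=0$, take $A=\{\lambda\}$.

Otherwise, take $j$ in the subsequence of Step 2 so large that $\lambda\in A_1$, $F_\lambda(s)>\psi^j_s(v)$, and $\psi^j(v)\ge\psi(v)-\eta$ on $S_y$. There is an $i$ with $\pi(z_i)=\lambda$. The vectors $F_{z_i}$ and $\psi^j(v)$ lie on the same monotone curve, so one of them dominates the other. Since $F_{z_i}(s)\ge F_\lambda(s)>\psi^j_s(v)$, we must have $F_{z_i}\ge\psi^j(v)$. Hence $z_i\in\Omega(y,v,\eta)$, proving the claim.

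\paragraph*{Step 5 (proof of \eqref{eq:V3})}
Fix $\nu$, $y$ and $t\in T_y$. By left-continuity, it suffices to show that $\chi_t(v)\le\av{\nu}{\chi}{t}$ for $v=0$ and for $0<v<B_y(\nu)$. In the latter case, \eqref{eq:galois} provides $s\in S_y$ with $\av{\nu}{\psi}{s}>\psi_s(v)$. In the former, take any $s\in S_y$. By Lemma \ref{lem:two} in the Appendix, there is a measure $\nu'$ with at most two atoms $(y_i,v_i)$ such that
\[
\av{\nu'}{\psi}{s}\ge\av{\nu}{\psi}{s},\qquad\av{\nu'}{\chi}{t}\le\av{\nu}{\chi}{t}.
\]
Given $\eta>0$, use \eqref{eq:chi} to choose $x_i\in\Omega(y_i,v_i,\eta)$ with $D_{x_i}(t\cdot y_i)\le\chi_{t\cdot y_i}(v_i)+\eta$. Let $\lambda\in\Lambda$ put on the $x_i$ rational weights within total distance $\eta$ of those of $\nu'$. Then
\[
F_\lambda(s)\ge\av{\nu}{\psi}{s}-2\eta,\qquad D_\lambda(t)\le\av{\nu}{\chi}{t}+2\eta.
\]
For small $\eta$, \eqref{eq:key} applies and gives $\chi_t(v)\le\av{\nu}{\chi}{t}+2\eta$. Letting $\eta\to0$ completes the proof.
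\end{proof}

\begin{remark}[Deterministic systems]\label{rem:det}
If (a) is assumed only for deterministic systems, restrict each $\Lambda_n$ to point masses. The same proof yields $\psi$ and $\chi$ satisfying \eqref{eq:V1}, \eqref{eq:V2}, and \eqref{eq:V3} for all point masses $\nu$.
\end{remark}

\begin{remark}[Unbounded horizons]
Monitors without a horizon, with final score $\lim_k\ell(s_k)$, cover requirements such as $\kp=\infty$. Theorem \ref{thm:main} remains true for them if (c) is restricted to finite systems and to the greatest solution $V$. Indeed, (a)$\Rightarrow$(b) does not use $H$, and Proposition \ref{pro:sufficient}(ii) follows by letting $k\to\infty$. To replace part (i), define $F_x$ as in Step 1, and let $V_0(x)$ be the least $v$ with $\psi(v)\ge F_x$ on $S_{h(x)}$. Then
\[
\psi_s((\Phi V_0)(x))\ge\max_u\E[F_{x'}(s\cdot h(x'))]=F_x(s),
\]
so $\Phi V_0\ge V_0$. By Tarski's theorem \cite{tarski}, the greatest solution dominates $V_0$, and hence $\psi_{s_0}(V(x))\ge p^\star(x)$.
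\end{remark}

\subsection{A constructive procedure for shaping}
\label{sec:tables}

Attainability is a statement about infinitely many systems, and the proof above uses compactness. We now reduce both to a finite object. Fix an integer $L\ge1$, and set $\eta\coloneqq1/L$ and $N\coloneqq|S|L$.

\begin{definition}[Tables]
A \emph{table} is a family of nondecreasing maps $\psi_s:\{0,\dots,N\}\to\{0,\eta,\dots,1\}$, $s\in S$, such that $\psi_s(0)\ge\lo(s)$ and $\psi_s(N)$ is $\hi(s)$ rounded up to a multiple of $\eta$. For $c\ge0$ and $\nu$ on $\C Y\times\{0,\dots,N\}$, let
\[
B^c_y(\nu)\coloneqq\min\{i:\psi_s(i)+c\ge\av{\nu}{\psi}{s}\ \ \forall s\in S_y\}.
\]
The table is \emph{valid} if there are nondecreasing maps $\chi_t:\{0,\dots,N\}\to[0,\ell(t)]$ such that, for all $y$, $t\in T_y$, $i$ and $\nu$,
\begin{subequations}
\begin{align}
\chi_{t^y}(i)&\ge\Gamma(\psi_{s^y}(i)-\eta),\label{eq:T2}\\
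\chi_t(B^{2\eta}_y(\nu))&\le\av{\nu}{\chi}{t}.\label{eq:T3}
\end{align}
\end{subequations}
\end{definition}

\begin{lemma}\label{lem:slack}
Consider a valid table and a finite system. Suppose that $V:\C X\to\{0,\dots,N\}$, $\pi$ and $c\ge0$ satisfy
\[
B^c_{h(x)}(\nu^V_{x,u})\le V(x)\le B^{2\eta}_{h(x)}(\nu^V_{x,\pi(x)})
\]
for all $x$ and $u$. Then, for all $x$,
\[
p^\pi(x)\ge\Gamma(\psi_{s_0}(V(x))-\eta)\ge\Gamma(p^\star(x)-\eta-Hc).
\]
\end{lemma}

\begin{proof}
Under $\pi$, the process $\chi_{t_k}(V(x_k))$ is a submartingale by \eqref{eq:T3}. With $\chi_t\le\ell(t)$ and \eqref{eq:T2}, this gives the first inequality. Under any controller, the expectation of $\psi_{s_k}(V(x_k))$ grows by at most $c$ per step, and $\psi_{s_H}\ge\ell(s_H)$. Thus $p^\star(x)\le\psi_{s_0}(V(x))+Hc$.
\end{proof}

\begin{proposition}\label{pro:tables}
For every $L$, the following hold.
\begin{enumerate}[(i)]
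\item If $\Gamma$ is attainable, a valid table exists.
\item If a valid table exists, $\Gamma(\cdot-(2H+1)\eta)$ is attainable.
\item For rational scores, validity of a table can be checked in time polynomial in $H$, $L$ and the size of the monitors, using $|\C Y|(N+1)$ comparisons with values of $\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take the Lipschitz shaping $\psi$ of Theorem \ref{thm:main} and its functions $\chi$. Identify level $i$ with $i/N$, let $\hat\psi_s(i)$ be $\psi_s(i/N)$ rounded up to a multiple of $\eta$, and let $\hat\chi_t(i)\coloneqq\chi_t(i/N)$. Then \eqref{eq:V2} gives \eqref{eq:T2}. Given $\nu$, put $v\coloneqq B_y(\nu)$ and $i\coloneqq\lfloor Nv\rfloor$. For $s\in S_y$,
\[
\hat\psi_s(i)\ge\psi_s(v)-\eta\ge\av{\nu}{\psi}{s}-\eta\ge\av{\nu}{\hat\psi}{s}-2\eta.
\]
So the table $\hat\psi$ has $B_y^{2\eta}(\nu)\le i\le Nv$, and \eqref{eq:V3} gives \eqref{eq:T3}.

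For (ii), the monotone equation $V(x)=\max_uB^{2\eta}_{h(x)}(\nu^V_{x,u})$ has a solution on every finite system. Apply Lemma \ref{lem:slack} to a greedy policy, with $c=2\eta$.

Part (iii) is proved in the Appendix.
\end{proof}

Searching through the tables therefore either proves that $\Gamma$ is not attainable, or returns an equation that achieves it up to a prescribed accuracy. The search is done once for all systems. It may take exponential time, and the next result shows that no polynomial procedure exists unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
Given two monitors with scores in $\{0,1\}$, rational $\varepsilon,\delta$, and integers $H$ and $1/\alpha$ in unary, distinguishing between
\begin{itemize}
\item[] (yes) $\Gamma_{\varepsilon,\delta}$ is attainable, and
\item[] (no) $\Gamma_{\varepsilon,\delta}(\cdot-\alpha)$ is not attainable,
\end{itemize}
is an NP-complete promise problem. It is NP-hard already for $H=4$ and suitable fixed $\varepsilon,\delta,\alpha$.
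\end{theorem}

\begin{proof}
By Proposition \ref{pro:tables}, a valid table with $L=(2H+1)/\alpha$ exists in the first case, does not exist in the second, and is verifiable in polynomial time. Hardness is proved in the Appendix.
\end{proof}

\subsection{Meeting guarantees in value-based reinforcement learning}
\label{sec:learning}

Consider an unknown finite system whose transitions can be sampled from any state-input pair. Algorithm \ref{alg} performs Q-iteration on a fixed batch of samples. In it, $\hat\nu^V_{x,u}$ is the empirical law of $(h(x'),V(x'))$ over the samples drawn at $(x,u)$.

\begin{algorithm}[t]
\caption{Shaping and learning}
\label{alg}
\KwIn{Monitors $S$, $T$; guarantee $\Gamma$; integers $L$, $m$.}
\KwOut{A policy $\pi$ and a certificate $V$.}
find a valid table; if none exists, report that $\Gamma$ is not attainable and stop\;
draw $m$ independent successors for each $(x,u)$\;
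$V\leftarrow0$\;
\Repeat{$V$ is unchanged}{
$Q(x,u)\leftarrow B^{3\eta}_{h(x)}(\hat\nu^V_{x,u})$ for all $x,u$\;
$V(x)\leftarrow\max_uQ(x,u)$ for all $x$\;
}
choose $\pi(x)\in\arg\max_uQ(x,u)$ for all $x$\;
\end{algorithm}

\begin{theorem}\label{thm:learning}
Let $\Gamma$ be attainable, let $\alpha,\beta\in(0,1)$, and take $L=\lceil(4H+1)/\alpha\rceil$ and
\[
m\ge\frac{L^2}{2}\ln\frac{2|\C X||\C U||S|(N+1)}{\beta}.
\]
Then the loop in Algorithm \ref{alg} stops within $N|\C X|+1$ sweeps. With probability at least $1-\beta$, for all $x\in\C X$,
\[
p^\pi(x)\ge\Gamma(\psi_{s_0}(V(x))-\eta)\ge\Gamma(p^\star(x)-\alpha).
\]
\end{theorem}

\begin{proof}
A valid table exists by Proposition \ref{pro:tables}. Let $\hat\Phi$ be the map applied in one sweep. It is monotone on $\{0,\dots,N\}^{\C X}$, so the iterates increase to its least fixed point $V$ within the stated number of sweeps. This fixed point lies below every $V'$ with $\hat\Phi V'\le V'$.

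To handle the dependence of $V$ on the samples, we adapt the leave-one-out argument of \cite{aky}. For a state $x$ and a level $i$, replace the $x$-coordinate of $\hat\Phi$ by the constant $i$, and let $V^{x,i}$ be the least fixed point of the modified map. It is independent of the samples drawn at $x$.

We claim that $V^{x,i}=V$ when $i=V(x)$. For this $i$, $V$ is a fixed point of the modified map, so $V^{x,i}\le V$. Consequently $(\hat\Phi V^{x,i})(x)\le(\hat\Phi V)(x)=i$, while $\hat\Phi V^{x,i}$ and $V^{x,i}$ agree at the other states. Thus $\hat\Phi V^{x,i}\le V^{x,i}$, which gives $V\le V^{x,i}$.

For each $(x,u,s,i)$, Hoeffding's inequality shows that $|\av{\hat\nu^{V^{x,i}}_{x,u}}{\psi}{s}-\av{\nu^{V^{x,i}}_{x,u}}{\psi}{s}|$ exceeds $\eta$ with probability at most $2e^{-2m\eta^2}$. By a union bound and the claim, with probability at least $1-\beta$ all these deviations are at most $\eta$ for $V$ itself. On this event,
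\[
B^{4\eta}_{h(x)}(\nu^V_{x,u})\le Q(x,u)\le B^{2\eta}_{h(x)}(\nu^V_{x,u})\quad\forall x,u.
\]
Lemma \ref{lem:slack} with $c=4\eta$ concludes the proof.
\end{proof}

Thus the mere existence of suitable policies implies that they can be learned. The number of samples depends only logarithmically on the size of the nominal monitor and, once the table is known, the computation is polynomial. All table entries lie in $[0,1]$ and have $O(\log(H/\alpha))$ bits.

%--------------------------------
\section{Case studies}
\label{sec:cases}

We first give a simple way to recognize attainable guarantees. We then apply it to the requirements of \cite{source}, and to a requirement that separates shaped equations from additive rewards. All scores in this section are in $\{0,1\}$.

\subsection{From deterministic to stochastic systems}

\begin{proposition}\label{pro:lift}
Suppose that every deterministic system has a policy with $p^\pi(x)=1$ wherever $p^\star(x)=1$. Then, for every $\theta\in(0,1)$, the guarantee $\Gamma_{\varepsilon,\delta}$ is attainable with $\varepsilon=\theta^H$ and $\delta=1-(1-\theta)^H$.
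\end{proposition}

\begin{proof}
In a deterministic system $p^\star\in\{0,1\}$, so Remark \ref{rem:det} applies to $\Gamma(p)=\mathbf 1[p>0]$. Take the resulting $\psi$ and $\chi$. On a finite system, given $V$, let $b(x,x')$ be the backup $B_{h(x)}$ of the point mass at $(h(x'),V(x'))$. Let $Q(x,u)$ be the largest $v$ such that $b(x,x')\ge v$ with probability at least $1-\theta$ under $P(\cdot\mid x,u)$. Then also $b(x,x')\le Q(x,u)$ with probability at least $\theta$. The map $V\mapsto\max_uQ(\cdot,u)$ is monotone on $[0,1]^{\C X}$, so it has a fixed point $V$ \cite{tarski}. Let $\pi$ be greedy.

Under any controller, each step has $b(x_k,x_{k+1})\le V(x_k)$ with conditional probability at least $\theta$. At such a step $\psi_{s_k}(V(x_k))$ does not increase, by \eqref{eq:galois}. Hence $\psi_{s_0}(V(x))=0$ implies $p^\star(x)\le1-\theta^H$.

If $p^\star(x)>1-\theta^H$, we therefore have $\chi_{t_0}(V(x))=1$ by \eqref{eq:V2}. Under $\pi$, each step has $b(x_k,x_{k+1})\ge V(x_k)$ with conditional probability at least $1-\theta$. At such a step $\chi_{t_k}(V(x_k))$ does not decrease, by \eqref{eq:V3}. By \eqref{eq:V1}, $p^\pi(x)\ge(1-\theta)^H$.
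\end{proof}

These constants are conservative for long horizons. They serve only to establish attainability: Theorem \ref{thm:main} applies equally to any better pair $(\varepsilon,\delta)$ that is attainable.

\subsection{Settling time and permanence time}

\begin{corollary}\label{cor:settling}
Let the nominal requirement be $\C R(\ks,\kp)$, with $1\le\ks\le\kp$, and the delivered one be $\C R(\Ks,\Kp)$. If
\begin{equation}\label{eq:frontier}
\Ks\ge\ks\quad\text{and}\quad\Kp\le\kp-\ks+1,
\end{equation}
then for each $\delta\in(0,1)$ there are $\varepsilon>0$ and a shaping whose greedy policies meet $\Gamma_{\varepsilon,\delta}$ on every system. Otherwise, some deterministic system has a state where $p^\star=1$ and $p^\pi=0$ for every policy.
\end{corollary}

\begin{proof}
Put $d\coloneqq\kp-\ks+1$ and assume \eqref{eq:frontier}. In a deterministic system, let $\rho(x)\in\{0,1,\dots,\infty\}$ be the largest number of consecutive states in $\C G$ along a trajectory from $x$, counting from $x$ itself. Inside $\C G$, choose a successor with largest $\rho$. Outside $\C G$, follow a shortest path through $\C X\setminus\C G$ to $\{\rho\ge d\}$, if one exists.

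Let $p^\star(x)=1$. If $x\in\C G$, this policy first exits at time $\rho(x)>\kp\ge\Kp$. If $x\notin\C G$, a nominally acceptable trajectory first enters $\C G$ by time $\ks$, at a state with $\rho\ge d$. So does the policy, and it exits no earlier than time $d+1>\Kp$. Now apply Proposition \ref{pro:lift} and Theorem \ref{thm:main}.

If $\Ks<\ks$, consider a single path that enters an absorbing goal state at time $\ks$. If $\Kp>d$, consider a state outside $\C G$ where one may either wait or enter a path of $d$ goal states, followed by an absorbing state outside $\C G$. Waiting $\ks-1$ steps meets the nominal requirement. A policy either waits forever or exits at time $d+1\le\Kp$.
\end{proof}

\begin{remark}[Additive rewards]
For $\ks\ge2$, no reward that depends only on whether $x$ and $x'$ lie in $\C G$, with discount $\gamma\in(0,1)$, achieves the conclusion of Corollary \ref{cor:settling}. This includes the correction term of \cite{source}. With an absorbing goal, the return is $a+b\gamma^\tau$ for constants $a,b$. Offer three initial inputs. The first gives $\tau=\ks$, and the second $\tau=\Ks+1$. The third gives $\tau=\Ks+1$ with probability $q=(\ks-1)/\Ks$ and $\tau=1$ otherwise, so its mean is $\ks$. The second is better than the first if $b<0$, and the third is at least as good as the first if $b\ge0$, by convexity. So some optimal policy has risk at least $q$, although $p^\star=1$.
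\end{remark}

\subsection{Accuracy within a prescribed tolerance}

The failure of additive rewards is not repaired by risk sensitivity or by other discount factors. Consider any equation
\begin{equation}\label{eq:single}
Q(x,u)=\varphi_{h(x)}\big(\E[g(h(x),h(x'),V(x'))]\big),
\end{equation}
with $V=\max_uQ(\cdot,u)$, $g$ real-valued, and each $\varphi_y$ nondecreasing. This class contains additive rewards with arbitrary output-dependent discounts, exponential risk-sensitive criteria, and recursive utilities of the type in \cite{kreps}.

Let $n\ge5$ and $\C Y=\{a_1,\dots,a_n,*,b_1,\dots,b_n\}$. Think of $a_i$ as a tolerance and of $b_j$ as an error level. Both requirements ask that $y_0y_1y_2=a_i*b_j$ for some $j\le i$.

\begin{proposition}\label{pro:separation}
For this requirement, the following hold.
\begin{enumerate}[(i)]
\item There is a shaping whose greedy policies, on every system, have $p^\pi\ge1-4/\sqrt n$ wherever $p^\star\ge1-1/n$.
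\item There is a binary system on which every solution of every equation \eqref{eq:single} has a greedy policy with $p^\pi=1/n$ at a state where $p^\star=1-1/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
In a deterministic system, move from each $*$-state to a $b_j$-successor with least $j$, and from each $a_i$-state to a $*$-successor for which this least $j$ is smallest, whenever such successors exist. This verifies the hypothesis of Proposition \ref{pro:lift}. Taking $H=2$ and $\theta=2/\sqrt n$, and applying Theorem \ref{thm:main}, gives (i).

For (ii), take absorbing states $b_1,\dots,b_n$. For each $i<n$, take a state $a_i$ leading surely to its own $*$-state, which has two inputs. The first leads to $b_i$ with probability $1-1/n$, and to $b_n$ otherwise. The second leads to $b_{i+1}$ with probability $1-1/n$, and to $b_1$ otherwise. From $a_i$, they succeed with probabilities $1-1/n$ and $1/n$, respectively.

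Put $g_j\coloneqq g(*,b_j,V(b_j))$. The expectation in \eqref{eq:single} for the first input, minus that for the second, is
\[
\Delta_i=\Big(1-\frac1n\Big)(g_i-g_{i+1})-\frac1n(g_1-g_n).
\]
Since $\sum_{i=1}^{n-1}\Delta_i=0$, some $\Delta_i\le0$. The second input is greedy at that state.
\end{proof}

%--------------------------------
\section{Conclusions}
\label{sec:conclusions}

We have shown that, for finite-horizon requirements, fixing a scalar Bellman equation before the system is known loses nothing in the worst case. Any guarantee that static feedback can provide on all finite systems is provided and certified by one shaped equation, and can be learned from samples. Additive rewards and recursive expected utilities do not have this property.

The result concerns guarantees valid for all systems, so a model-based design may still do better on a particular one. It also concerns deterministic policies that serve all initial states at once. We do not know whether it extends to randomized policies or to controllers with a prescribed amount of memory. Finally, our learning bound is tabular and uses a simulator, and finding a table is hard in the worst case. Efficient constructions for structured requirements, and their use with function approximation, remain open.

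\appendix

\begin{lemma}\label{lem:two}
Let $f,g$ be bounded measurable functions and $\nu$ a probability measure. There is a probability measure $\nu'$ supported on at most two points with $\int f\,d\nu'\ge\int f\,d\nu$ and $\int g\,d\nu'\le\int g\,d\nu$.
\end{lemma}

\begin{proof}
The mean of a bounded random vector in $\mathbb R^2$ lies in the convex hull of its range. By Carath\'eodory's theorem, the mean of $(f,g)$ lies in a possibly degenerate triangle with vertices in the range. Move it in direction $(1,-1)$, if necessary, until it lies on a side. The resulting point is a convex combination of two vertices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:tables}(iii)]
Set $\chi^0_t\equiv\ell(t)$ and, for $t\in T_y$,
\[
\chi^{j+1}_t(i)\coloneqq\inf\Big(\{\ell(t)\}\cup\{\av{\nu}{\chi^j}{t}:B^{2\eta}_y(\nu)\ge i\}\Big).
\]
These functions are nondecreasing in $i$. By induction on $j$, they dominate every nondecreasing family $\chi$ that satisfies $\chi_t\le\ell(t)$ and \eqref{eq:T3}.

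Say that $t$ has depth at most $d$ if, along each continuation from $t$, the score is constant from step $d$ onward. If $t$ has depth $0$, then $\chi^j_t\equiv\ell(t)$ for all $j$. By induction on $d$, if $t$ has depth at most $d$, then $\chi^j_t$ is the same for all $j\ge d$. Every state has depth at most $H$. Hence $\chi^{H+1}=\chi^H$, and $\chi^H$ satisfies \eqref{eq:T3}. The table is therefore valid if and only if $\chi^H$ satisfies \eqref{eq:T2}.

It remains to compute $\chi^H$. For $i=0$, the infimum over $\nu$ is attained at a point mass. For $i\ge1$, the constraint on $\nu$ holds if and only if $\av{\nu}{\psi}{s}>\psi_s(i-1)+2\eta$ for some $s\in S_y$. For each $s$ for which this is feasible, the infimum equals the minimum under the corresponding weak inequality. That minimum is attained at a vertex of a simplex cut by one half-space, namely at a point mass or at a two-point measure for which the constraint is tight. There are polynomially many candidates. Their weights have denominators at most $L$, since all table entries are multiples of $\eta$ in $[0,1]$. If $q_0$ is a common denominator of the scores, the entries of $\chi^j$ thus have common denominator $q_0(L!)^j$, which has polynomially many bits.
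\end{proof}

\begin{proof}[Proof of hardness in Theorem \ref{thm:np}]
We reduce from 3-SAT. Write the literals of a clause $C$ as $\xi_{C,j}$, with $j$ taken modulo $3$. The outputs are the literals, two symbols $\circ$ and $*$, and symbols $c_{C,j}$ and $e_{C,j}$. The nominal requirement accepts exactly the words
\[
e_{C,j}\ \circ\ c_{C,j}\ *\ \xi_{C,j},
\]
and the delivered requirement rejects exactly the words
\[
e_{C,j-1}\ \circ\ c_{C,j}\ *\ \neg\xi_{C,j}.
\]
Both have monitors of polynomial size and horizon $4$. Take $\varepsilon=1/16$, $\delta=15/16$ and $\alpha=1/32$.

\paragraph*{Unsatisfiable formulas}
Build a deterministic system with an absorbing state for each literal and, for each variable, a $*$-state that chooses between its two literals. A state $c_{C,j}$ leads to the $*$-state of the variable of $\xi_{C,j}$. Each clause $C$ has a $\circ$-state that chooses among its three states $c_{C,j}$, and each state $e_{C,j}$ leads to this $\circ$-state. Then $p^\star=1$ at every $e_{C,j}$.

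The choices of a policy at the $*$-states define an assignment, which falsifies some clause $C$. If the policy chooses $c_{C,j}$ at the $\circ$-state of $C$, then $p^\pi(e_{C,j-1})=0$. Since $\Gamma_{\varepsilon,\delta}(1-\alpha)>0$, this is a no-instance.

\paragraph*{Satisfiable formulas}
Fix a satisfying assignment and any deterministic system. Define a policy as follows, making arbitrary choices where no rule applies.
\begin{itemize}
\item At a $*$-state, move to a state whose output is a true literal.
\item At a $c_{C,j}$-state, move to a $*$-state that has a successor with output $\xi_{C,j}$.
\item At a $\circ$-state, call $(C,j)$ \emph{available} if some path from it has outputs $\circ\,c_{C,j}*\xi_{C,j}$. Choose an available pair $(C,j)$ such that $(C,j-1)$ is unavailable or $\xi_{C,j}$ is true, and take the first step of such a path. This is possible whenever some pair is available: either all three indices of its clause are available, and one of their literals is true, or some available index follows an unavailable one.
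\item At an $e_{C,i}$-state, move to a $\circ$-state where $(C,i)$ is available.
\end{itemize}
If $p^\star(x)=1$, then $x$ has some output $e_{C,i}$ and the last rule applies. Rejection requires the policy to choose $(C,i+1)$ at the next state. Since $(C,i)$ is available there, $\xi_{C,i+1}$ is then true. By the first two rules, $y_4$ is a true literal, so it is not $\neg\xi_{C,i+1}$. Thus $p^\pi(x)=1$. Proposition \ref{pro:lift} with $\theta=1/2$ shows that $\Gamma_{\varepsilon,\delta}$ is attainable.
\end{proof}

\end{document}
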